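# A Max-Flow Min-Cut Theorem for Matrix Completion with Random Bounded Integer Factors of Large Rank

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $S=UV$, where the $m\times r$ and $r\times m$ factors have independent uniform entries in $\{0,\dots,q-1\}$ and the product is taken over the integers. For fixed $q\ge2$ and $r\to\infty$, we determine the entropy of every set of entries of $S$ up to a factor $1+o(1)$, uniformly in $m$ and in the set. The entropy is a minimum cut in which a row or column costs $r\log q$ bits and an entry costs $\frac12\log r$ bits. For $r\log r=o(m)$, the cut also identifies the entries that a sampling pattern allows one to recover, up to an arbitrarily small slack and a small number of extra samples. This gives the optimal number of non-adaptive samples under Hamming distortion. The proof uses the polynomial Freiman–Ruzsa theorem, and the decoders are not efficient.

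*Index Terms*—Matrix completion, cut-set bound, deterministic sampling, additive combinatorics

## I. Introduction

Vishwanath [1] studied matrix completion as the transmission of a random product $S=UV$ of integer matrices over an erasure channel. For fixed rank and a large alphabet, [1] gives a lower bound of $\Omega(m)$ samples and an upper bound of $O(m\log m)$ random samples. It suggests that systematic sampling may do better, and leaves achievability under distortion open. Both questions lead to a more basic one: how much information does a given set of entries contain?

The guarantees in [2], [3] concern random positions. Arbitrary patterns have been studied mainly for generic real factors, through rigidity theory and algebraic matroids [4], [5]. There are combinatorial sufficient conditions [6] and a description in rank two [7], but we know of no efficiently checkable combinatorial description for general rank. The information-theoretic results in [8], [9], [10] use random samples or generic linear measurements. The uniqueness results for binary factors in [11], [12] assume that the whole matrix is observed.

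We answer the question for every pattern when the alphabet is fixed and the rank grows. This regime is complementary to that of [1].

There is a simple way to describe a set $E$ of entries. Choose a set $A$ of rows and columns, send their factor vectors, and send each remaining entry separately. We show that this is asymptotically optimal:

$$H(S_E)=(1+o(1))\min_A\Big\{|A|\,r\log q+\big(|E|-e(A)\big)\tfrac12\log r\Big\}.\qquad(1)$$

Here $e(A)$ counts the entries of $E$ whose row and column both lie in $A$.

The formula depends on the arithmetic of the integers. Over a finite field $\mathbb F_q$, a full $2r\times2r$ block has entropy about $3r^2\log q$, although the corresponding cut is $4r^2\log q$. The loss comes from the changes of basis $(U,V)\mapsto(UG,G^{-1}V)$, and generic real factors lose dimension in the same way. By (1), bounded integer factors suffer no first-order loss of this kind on any pattern.

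Our results, all for fixed $q$ and $r\to\infty$, are as follows.

1) Formula (1) holds for all patterns, with no relation between $m$ and $r$. It also holds for off-diagonal entries of Gram matrices.
2) If $r\log r=o(m)$ and $m\le r^{O(1)}$, the cut gives the number of further adaptive samples needed for near-perfect recovery, starting from any pattern.
3) If $r\log r=o(m)$, the recoverable entries essentially form a rectangle determined by the cut, in the sense of Theorem 5.1. The best non-adaptive pattern for Hamming distortion $Dm^2$, with $0<D<1$ fixed, has $(4\sqrt{1-D}+o(1))\,rm\log q/\log r$ entries.

The main external tool is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [13]. Its use on integer lattices through reduction modulo 2 follows [14]. We also use Tao's entropic Balog–Szemerédi–Gowers argument [15], the pinning technique of [16], a variant of an anti-concentration theorem of Rao and Yehudayoff [17], and an argument of the type introduced by Odlyzko [18]. These last four are proved below in the forms needed.

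Section II sets up the model and Section III proves (1). Sections IV and V treat near-perfect and lossy recovery. Section VI concludes.

## II. System Model

Logarithms are binary. Fix $q\ge2$, let $\mathcal Q=\{0,\dots,q-1\}$, and put

$$h=r\log q,\qquad L=\tfrac12\log r,\qquad k=h/L.$$

For $q=2$, $k$ is the coin-weighing bound of Erdős and Rényi [19]. Asymptotic notation refers to $r\to\infty$. It may depend on $q$ and on parameters declared fixed, but not on the pattern. Positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability $1-o(1)$. We write $H_Z(\cdot)$ for entropy given the observed value of $Z$, so that $\mathbb E H_Z(\cdot)=H(\cdot|Z)$.

A *pattern* is the edge set $E$ of a finite simple graph. Each vertex $v$ carries an independent uniform vector $x_v\in\mathcal Q^r$. The edge $uv$ carries the integer $S_{uv}=x_u\cdot x_v$. In the matrix model the vertices are the $2m$ rows and columns, called *lines*, and their vectors are the rows of $U$ and the columns of $V$. Define

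$$\rho(E)=\min_A\{k|A|+|E|-e(A)\},$$

where $e(A)$ is the number of edges inside the vertex set $A$.

Call $F\subseteq E$ *chargeable* if each of its edges can be charged to one endpoint so that no vertex is charged more than $k$ times. Every chargeable set has $|F|\le\rho(E)$. The max-flow min-cut theorem, with vertex capacities $\lfloor k\rfloor$, gives a chargeable set with

$$|F|\ge(1-1/k)\rho(E).\qquad(2)$$

Finally, let $\mu$ be the mean of an entry. The distribution proportional to $2^{-|y-\mu|/\sqrt r}$ assigns the integer $y$ a code length of at most

$$L+O(1)+|y-\mu|/\sqrt r.\qquad(3)$$

An entry has variance $O(r)$. Hence, for any variable $Z$ and any event $\mathcal F$ determined by $Z$,

$$\mathbb E[1_{\mathcal F}H_Z(S_e)]\le L\Pr(\mathcal F)+O(1).\qquad(4)$$

## III. The Entropy of a Sampling Pattern

*Theorem 3.1:* For fixed $q\ge2$ and $r\to\infty$, uniformly over all patterns,

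$$H(S_E)=(1+o(1))\,L\,\rho(E).$$

**Proof:** We first bound the information in a pattern from above, and then show that the bound is attained.

### A. Converse

The vectors of $A$ determine all entries inside $A$. By (4),

$$H(S_E)\le h|A|+(L+O(1))(|E|-e(A)).$$

Minimizing over $A$ gives the upper bound.

### B. Achievability

Let the rows of $M$ be the vectors of the neighbours of a vertex. The entries at that vertex then form a vector $Mx$. We show that any uncertainty about $M$ can, with little side information, be confined to a subspace $W$ in which $Mx$ has nearly maximal entropy. There are so few possible subspaces that $M$ is a good random code modulo all of them. Consequently, either $Mx$ has nearly full entropy or $x$ can be list decoded. Copying vertices lets many of them share the cost of the side information.

*Lemma 3.2:* For each $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for large $r$. If $\mathcal B\subseteq\mathcal Q^r$ has density at least $2^{-\delta r}$, then at most $2^{\epsilon r}$ vectors $w\in\mathcal Q^r-\mathcal Q^r$ satisfy

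$$\max_z\Pr_{u\in\mathcal B}(u\cdot w=z)>2^{-(1-\epsilon)L}.\qquad(5)$$

Proof: A tree of depth 0 is a single vector. A tree of depth $n$ is a union of two trees of depth $n-1$ whose vectors all agree before some coordinate, while that coordinate takes one value on the first tree and a different value on the second.

A subset of $\mathcal Q^r-\mathcal Q^r$ with no tree of depth $n$ has at most $\sum_{i<n}\binom ri(2q)^i$ elements. This follows by induction on $r$: on splitting by the first coordinate, at most one part contains a tree of depth $n-1$.

Suppose that more than $2^{\epsilon r}$ vectors satisfy (5). They contain a tree of depth $n=\lfloor\gamma r\rfloor$, where $\gamma=\gamma(\epsilon,q)>0$. Draw $w_1,\dots,w_\ell$ independently and uniformly from this tree, and let $z_a$ be a maximizer in (5) for $w_a$. For $u$ uniform on $\mathcal Q^r$, Jensen's inequality and Fourier inversion give

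$$2^{-\delta r-(1-\epsilon)L\ell}\le\Pr(u\cdot w_a=z_a\ \forall a)\le\int_{[0,1]^\ell}\mathbb E\prod_{j=1}^r|\varphi(t_j)|\,d\theta.\qquad(6)$$

Here $t_j=\sum_a\theta_aw_{aj}$ and $\varphi(t)=q^{-1}\sum_{y\in\mathcal Q}e^{2\pi ity}$. Note that $|\varphi(t)|\le1-c(1-\cos2\pi t)$.

Reveal all the $w_a$ one coordinate at a time. Given the past, $w_{aj}$ is either determined or branches into two equally likely values. Each $w_a$ branches exactly $n$ times. Let $\sigma_j$ be the sum of $\|(2q)!\,\theta_a\|^2$ over the indices $a$ that branch at $j$, where $\|\cdot\|$ is distance to the integers. Let $\sigma$ be the same sum over all $a$.

The two values at a branching differ by a divisor of $(2q)!$. Thus the conditional mean of $\cos2\pi t_j$ is at most $e^{-c\sigma_j}$, and

$$\mathbb E\big[|\varphi(t_j)|\,\big|\,\text{past}\big]\le e^{-c\min(1,\sigma_j)}.$$

Since $\sigma_j\le\sigma$ and $\sum_j\sigma_j=n\sigma$, we always have $\sum_j\min(1,\sigma_j)\ge n\min(1,\sigma)$. Each $\sigma_j$ is determined by the past, so the integrand in (6) is at most $e^{-cn\min(1,\sigma)}$. The integral is at most $e^{-cn}+(C/\sqrt n)^\ell$.

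For $\ell=\lfloor cn/L\rfloor$, this is at most $2^{-(1-o(1))L\ell}$. That contradicts (6) when $\delta<c\gamma\epsilon/2$. □

Let $\mathcal W_d$ be the family of subspaces of $\mathbb R^d$ spanned by vectors in $\{-q,\dots,q\}^d$. For $d=O(k)$,

$$\log|\mathcal W_d|=O(k^2)=o(rk).\qquad(7)$$

*Lemma 3.3:* Let $d=O(k)$ and let $M$ be uniform on $\mathcal Q^{d\times r}$. W.h.p., every $W\in\mathcal W_d$ satisfies

$$\Pr_{x,x'}\big(M(x-x')\in W\big)\le2^{-\min(h,\,L\operatorname{codim}W)+o(r)},\qquad(8)$$

where $x,x'$ are independent and uniform on $\mathcal Q^r$. We call such a matrix *good*.

Proof: Fix $\epsilon$, take $\delta$ from Lemma 3.2, and put $\ell=\lfloor\delta r/L\rfloor$. Fix $W$ of codimension $n$, and write $p(M)$ for the probability in (8).

The subspace $W$ is the graph of a linear map on some $d-n$ coordinates. Condition on those rows of $M$. The condition $Mw\in W$ then prescribes $u\cdot w$ for each of the other $n$ rows $u$.

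To bound $\mathbb E\,p(M)^\ell$, draw independent copies $w_1,\dots,w_\ell$ of $x-x'$ in order. For each of the $n$ rows, keep the set of vectors satisfying its equations so far. Call a step exceptional if its vector satisfies (5) for one of these sets whose density is at least $2^{-\delta r}$. Given the past, a step is exceptional with probability at most $d\,2^{\epsilon r-h}$.

If $g$ steps are not exceptional, every final set has density at most $2^{-(1-\epsilon)Lg}$. Indeed, it either shrinks by the factor $2^{-(1-\epsilon)L}$ at each of these steps, or falls below density $2^{-\delta r}\le2^{-L\ell}$. The rows are independent, so

$$\mathbb E\,p(M)^\ell\le\big(2^{-(1-\epsilon)Ln}+d\,2^{\epsilon r-h}\big)^\ell.$$

By Markov's inequality, $p(M)$ exceeds $2^{\epsilon r}$ times the expression in parentheses with probability at most $2^{-\epsilon r\ell}$. As $\ell=\Theta(k)$, (7) permits a union bound over $W$. Finally, let $\epsilon\to0$ slowly. □

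For the next lemma we need [13, Theorem 1.8], applied to two equal distributions. If $X_1,X_2$ are independent copies of a variable $X$ in $\mathbb F_2^n$ and $\Delta=H(X_1+X_2)-H(X)$, it gives a subspace $K$ with

$$2H(X\bmod K)+\dim K-H(X)\le11\Delta.$$

Since $H(X)\le H(X\bmod K)+\dim K$, it follows that

$$H(X\bmod K)\le11\Delta,\qquad\dim K\le H(X)+11\Delta.\qquad(9)$$

*Lemma 3.4:* Let $d=O(k)$, and let $M$ have an arbitrary law on $\mathcal Q^{d\times r}$. There is a variable $\Omega$, jointly distributed with $M$, that determines a subspace $W\in\mathcal W_d$ and the columns of $M$ modulo $W$, and satisfies

$$I(M;\Omega)=o(rk),\qquad H_\Omega(Mx|x)\ge L\dim W-o(r).$$

Here $x$ is uniform on $\mathcal Q^r$ and independent of $(M,\Omega)$. The errors are uniform in the law of $M$ and in the value of $\Omega$.

Proof: *Step 1: choosing $\Omega$.* Assume $d\ge1$. Call a lattice admissible if it is generated by vectors in $\{-q,\dots,q\}^d$. With $R=2q\sqrt d$, define

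$$\Phi(\Lambda)=(\operatorname{rank}\Lambda)\log R-\log\det\Lambda.$$

For admissible lattices, integrality and Hadamard's inequality give $0\le\Phi\le d\log R$.

Consider all couplings of $M$ with a random admissible lattice $\Lambda$, and put $\Omega=(\Lambda,M\bmod\Lambda)$, where reduction is columnwise. By compactness, some coupling maximizes

$$H(M|\Omega)-\frac r{L^2}\,\mathbb E\Phi(\Lambda).\qquad(10)$$

Comparison with $\Lambda=\mathbb Z^d$ gives $I(M;\Omega)=O(rk/L)$. Let $W$ be the span of $\Lambda$.

From now on, condition on one value of $\Omega$, and put $\kappa=\operatorname{rank}\Lambda$. Each column $M_j$ lies in a fixed coset $M_j^0+\Lambda$.

*Step 2: making the columns nearly independent.* Let $\pi$ be an independent uniform permutation of $\{1,\dots,r\}$, and set

$$\xi_p=M_{\pi(p)}-M^0_{\pi(p)}\in\Lambda,\qquad Z_p=(\pi(p),\xi_p).$$

The $Z_p$ are exchangeable, and $H(Z_p)=O(k)$. Put

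$$J=\lceil\sqrt L\rceil,\qquad b=2^{6J},\qquad s=\lfloor r/b^3\rfloor,\qquad\tau=k/L^3.$$

The sequence $H(Z_r|Z_1,\dots,Z_p)$ is nonincreasing in $p$. So for some $p_0\le r/L^3$, it drops by at most $O(kL^3/b^3)\le\tau/b$ between $p_0$ and $p_0+s$. Let $\Pi=(Z_1,\dots,Z_{p_0})$ and $\mathcal I=\{p_0+1,\dots,p_0+s\}$. Exchangeability and the chain rule give

$$I(Z_P;Z_{P'}|\Pi,Z_{P''})\le\tau\qquad(11)$$

for disjoint $P,P',P''\subseteq\mathcal I$ with $|P|\le b$.

Write $\chi_P$ for the class of $\sum_{p\in P}\xi_p$ in $\Lambda/2\Lambda\cong\mathbb F_2^\kappa$. Let $\beta=H(\chi_P|\Pi)$ for $P\subseteq\mathcal I$ of size $b$. We will show that $\kappa\le\beta+o(k)$ and $H(Mx|x)\ge L\beta-o(r)$.

*Step 3: finding a subspace modulo 2.* For $0\le i\le6$, we construct initial segments $\Pi_i$ of the sequence $Z$, and subspaces $K_i\le\Lambda/2\Lambda$ determined by them. Start with $\Pi_0=\Pi$ and $K_0=0$. Put

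$$f_i(a)=H(\chi_P\bmod K_i|\Pi_i),\qquad b_i=b\,2^{-iJ},\qquad\beta_i=f_i(b_i),$$

where $P$ consists of $a$ positions beyond $\Pi_i$. Conditioning on surplus summands and using (11) shows that $f_i(a')\le f_i(a)+\tau$ for $a'\le a\le b$.

By telescoping, some power of two $a\in[b_{i+1},b_i/2]$ has $f_i(2a)-f_i(a)\le\beta_i/J$. Let $X'$ and $X$ be the sums $\chi_P\bmod K_i$ over the next two blocks of $a$ positions, in that order. Let $\Pi_{i+1}$ extend $\Pi_i$ by the first block.

Condition on $\Pi_i$, and let $X_1,X_2$ be conditionally independent copies of $X$ given $X'$. Each of $(X_1,X_2)$ and $(X_1+X',X_2+X')$ determines $X_1+X_2$. Together they determine $(X_1,X_2,X')$. Submodularity gives

$$H(X_1+X_2)+H(X')+2H(X|X')\le2H(X)+2H(X+X').$$

Since $I(X;X'|\Pi_i)\le\tau$, averaging over $\Pi_i$ yields

$$H(X_1+X_2|X',\Pi_i)-H(X|X',\Pi_i)\le\Delta_i:=2\beta_i/J+3\tau.$$

Apply (9) to the law of $X$ given $(X',\Pi_i)$, and let $K_{i+1}\supseteq K_i$ be the preimage of the resulting subspace. Then

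$$\beta_{i+1}\le11\Delta_i+\tau,\qquad\mathbb E\dim(K_{i+1}/K_i)\le\beta_i+\tau+11\Delta_i.$$

We have $\beta_0=\beta=O(k)$ and $b_6=1$. Therefore

$$\mathbb E\dim K_6\le\beta+o(k),\qquad H(\chi_{\{r\}}\bmod K_6|\Pi_6)=O(k/L^3).\qquad(12)$$

*Step 4: using maximality.* Let $\Lambda'\le\Lambda$ be the preimage of $K_6$. Let $\Lambda''$ be the admissible lattice generated by $\Lambda'\cap\{-q,\dots,q\}^d$. These two lattices induce the same congruence relation on $\mathcal Q^d$.

The doubled generators of $\Lambda$ lie in $\Lambda'$, span $W$, and have length at most $R$. Adjoining $g=\kappa-\operatorname{rank}\Lambda''$ suitable ones to $\Lambda''$ gives a sublattice of finite index in $\Lambda'$. Hence $\det\Lambda'\le R^g\det\Lambda''$, and

$$\Phi(\Lambda'')\le\Phi(\Lambda')=\Phi(\Lambda)-(\kappa-\dim K_6).$$

On the present value of $\Omega$, replace $\Lambda$ by $\Lambda''$. The conditional entropy of $M$ falls by at most

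$$H(\Pi_6)+H(M\bmod\Lambda'|\Pi_6)=O(rk/L^3).$$

For the second term, we sum over the columns not revealed by $\Pi_6$ and apply (12), since $\pi(r)$ is uniform among them. Maximality in (10) now forces $\kappa-\mathbb E\dim K_6=O(k/L)$. Thus $\kappa\le\beta+o(k)$.

*Step 5: growth over the integers.* For independent uniform signs $\varepsilon_p$ and $P\subseteq\mathcal I$ of size $2^ib$, put

$$g_i=H\Big(\sum_{p\in P}\varepsilon_p\xi_p\,\Big|\,\varepsilon,\Pi,Z_{\mathcal I\setminus P}\Big).$$

Split a set $P$ of size $2^{i+1}b$ into halves with signed sums $\Sigma,\Sigma'$. The pair $(\Sigma+\Sigma',\Sigma-\Sigma')$ determines $(\Sigma,\Sigma')$, and each of its members determines $\chi_P$. So, conditionally on $(\varepsilon,\Pi,Z_{\mathcal I\setminus P})$,

$$H(\Sigma+\Sigma')+H(\Sigma-\Sigma')\ge H(\Sigma,\Sigma')+H(\chi_P).$$

The left side is $2g_{i+1}$. By the chain rule and (11), the right side is at least $2g_i+\beta-\tau$. Hence $g_i\ge i(\beta-\tau)/2$.

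Take the largest $i$ for which $\mathcal I$ contains disjoint blocks $P_1,\dots,P_J$ of size $q2^ib$. Then $i=(2-o(1))L$, so $g_i\ge L\beta-o(r)$.

Obtain $x^a$ from $x$ by interchanging the symbols 0 and 1 in the coordinates $\pi(P_a)$. Each $x^a$ is uniform. The differences $\varepsilon_p=x^a_{\pi(p)}-x_{\pi(p)}$, for $p\in P_a$, are independent of one another and of $Z$. Each is a uniform sign with probability $2/q$, and zero otherwise. Given $x$ and $\pi|_{\mathcal I}$, the vector $Mx^a-Mx$ determines $\Sigma_a=\sum_{p\in P_a}\varepsilon_p\xi_p$. Consequently,

$$\begin{aligned}(J+1)H(Mx|x)&\ge H(\Sigma_1,\dots,\Sigma_J\,|\,\varepsilon,\pi|_{\mathcal I})\\&\ge\sum_{a=1}^JH(\Sigma_a|\varepsilon,\Pi,Z_{\mathcal I\setminus P_a})-s\log r.\end{aligned}$$

W.h.p. a block has at least $2^ib$ nonzero coefficients. Conditioning on its surplus terms shows that each entropy in the sum is at least $(1-o(1))g_i$. Thus $H(Mx|x)\ge L\beta-o(r)\ge L\kappa-o(r)$. □

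For a graph $G$, let $G[t]$ be obtained by replacing each vertex with $t$ copies and each edge with a complete bipartite graph. All copies carry independent vectors.

*Lemma 3.5:* Fix $\epsilon\in(0,1)$ and let $t=\lfloor\epsilon k\rfloor$. Suppose that $G$ has $N$ vertices, and that its edge set $E$ can be charged to endpoints with at most $k/t$ edges per vertex. Then the collection $Y$ of entries of $G[t]$ satisfies

$$H(Y)\ge Lt^2|E|-(2\epsilon+o(1))htN.$$

Proof: Let $\mathbf x$ be the collection of all vectors, and let $\mathbf x_A$ be those on copies of vertices in $A$. At most $\epsilon N$ vertices of $G$ have degree above $2k/(\epsilon t)$. Call the other vertices ordinary.

*Step 1: revealing the vertices that are nearly known.* Choose a random set $B$ of ordinary vertices, jointly distributed with $\mathbf x$, to maximize

$$H(\mathbf x|Y,B,\mathbf x_{B^c})-\epsilon ht\,\mathbb E|B|.\qquad(13)$$

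This functional is concave in the joint law and invariant under permutations of the copies of each vertex. We may therefore take the maximizing law to be invariant too. Comparison with the set of all ordinary vertices gives

$$H(\mathbf x|Y)\le H(\mathbf x|Y,B,\mathbf x_{B^c})+2\epsilon htN.\qquad(14)$$

Hold back the last $\lceil\sqrt k\rceil$ copies of each vertex. Denote the retained vectors by $\mathbf x^\circ$ and the entries between them by $Y^\circ$. Put $T=(B,\mathbf x^\circ_{B^c},Y^\circ)$.

For an ordinary vertex $v$, let the rows of $M_v$ be the retained vectors of its neighbours. There are $d_v\le2k/\epsilon$ rows. Apply Lemma 3.4 to the law of $M_v$ given $T$, obtaining $\Omega_v$ and $W_v$. Generate the $\Omega_v$ independently given $(\mathbf x,B)$, and denote their collection by $\Omega$. Then

$$I(\mathbf x;\Omega|Y,B,\mathbf x_{B^c})\le I(\mathbf x;\Omega|T)\le\sum_vI(M_v;\Omega_v|T)=o(htN).\qquad(15)$$

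*Step 2: large codimension is rare.* Let $B'=\{v\in B:\operatorname{codim}W_v\ge k\}$. Fix $v$ and $W\in\mathcal W_{d_v}$ of codimension at least $k$. Consider the list of tuples $(x'_a)_{a\le t}$ with

$$M_vx'_a\equiv M_vx_{v,a}\pmod W\quad\text{for all }a.$$

Unconditionally, the $x_{v,a}$ are independent of one another and of $M_v$. If $M_v$ is good, (8) bounds the expected list size by $2^{o(rk)}$. By Markov's inequality and (7), w.h.p. the lists for all such $W$ have size $2^{o(rk)}$.

For $v\in B'$, the list for $W_v$ is determined by $(Y,\Omega_v)$ and contains the true tuple. Hence $H(\mathbf x_{B'}|Y,B,\Omega)=o(htN)$. Together with (15), this shows that replacing $B$ by $B\setminus B'$ lowers the first term of (13) by $o(htN)$. Maximality gives $\mathbb E|B'|=o(N)$.

*Step 3: the entries at a vertex of $B$ have full entropy.* Let $x$ be a new independent uniform vector. Given $(T,\Omega_v)$, the class of $M_vx$ modulo $W_v$ is a function of $x$. Under this conditioning,

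$$H(M_vx)\ge H(M_vx\bmod W_v|M_v)+H(M_vx|x).$$

The second term is at least $L\dim W_v-o(r)$. For $v\in B\setminus B'$ and good $M_v$, (8) shows that $M_vx\bmod W_v$ has entropy at least $L\operatorname{codim}W_v-o(r)$. Since $M_v$ is good w.h.p.,

$$\mathbb E\sum_{v\in B}H_T(M_vx)\ge L\,\mathbb E\sum_{v\in B}d_v-o(hN).\qquad(16)$$

The held-back vectors are independent of one another and of $\mathbf x^\circ$, and $H(B)\le N$. By symmetry,

$$\sum_vI(x_{v,t};B,\mathbf x^\circ)\le N/\sqrt k.$$

By Pinsker's inequality, the law of $x_{v,t}$ given $(B,\mathbf x^\circ)$ is on average within total variation $o(1)$ of uniform. As $M_vx$ takes $2^{O(h)}$ values, (16) remains true with $x_{v,t}$ in place of $x$.

For a retained copy of $v\in B$, let its *star* $\sigma$ be its set of edges to retained copies. Interchanging this copy with copy $t$ preserves the law given $B$. Therefore, conditionally on $(B,\mathbf x^\circ_{B^c})$,

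$$H(Y_\sigma|Y^\circ_{\sigma^c})\ge H(M_vx_{v,t}|Y^\circ).\qquad(17)$$

*Step 4: adding the stars.* Order these stars, and let $\sigma'$ be the part of $\sigma$ that is in no earlier star. Under the same conditioning, the chain rule gives

$$H(Y^\circ)\ge\sum_\sigma\Big[H(Y_\sigma|Y^\circ_{\sigma^c})-\sum_{e\in\sigma\setminus\sigma'}H(Y_e)\Big].$$

Apply (4), (16) and (17), noting that $t^2|E|\le ktN=o(htN)$. We obtain

$$H(Y^\circ|B,\mathbf x^\circ_{B^c})\ge Lt^2\,\mathbb E\big[|E|-e(B^c)\big]-o(htN).$$

The charging hypothesis gives $Lt^2e(B^c)\le ht|B^c|$. The held-back vectors have total entropy $o(htN)$, so

$$\begin{aligned}H(\mathbf x|Y,B,\mathbf x_{B^c})&\le ht\,\mathbb E|B|-H(Y^\circ|B,\mathbf x^\circ_{B^c})+o(htN)\\&\le htN-Lt^2|E|+o(htN).\end{aligned}$$

Combine this with (14) and $H(Y)=htN-H(\mathbf x|Y)$. □

We can now finish the proof of Theorem 3.1. By (2), it suffices to prove $H(S_F)\ge(1-o(1))L|F|$ for chargeable $F$.

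For uniform $M\in\mathcal Q^{d\times r}$, the entropy $H(Mx|M)$ is concave in $d$. Lemma 3.3 with $W=0$ and $d=\lfloor k\rfloor$ thus gives $H(Mx|M)\ge(1-o(1))Ld$ for all $d\le k$. Deleting a vertex of degree $d\le k$ therefore removes at least $(1-o(1))Ld$ bits of entropy. After repeated deletions we may assume that all $n$ remaining vertices have degree above $k$. In particular, $hn\le2L|F|$.

Now replace each vertex $v$ by $n_v\ge0$ copies. The stars of the copies of a vertex are exchangeable given all other entries. So the total entropy is concave in each $n_v$ separately. Let the $n_v$ be independent, equal to $t=\lfloor\epsilon k\rfloor$ with probability $1/t$ and zero otherwise. They have mean 1, and Jensen's inequality gives

$$H(S_F)\ge\mathbb E_G H(S_{G[t]}),$$

where $G$ is the subgraph induced by the surviving vertices.

In expectation, $G$ has $n/t$ vertices and $|F|/t^2$ edges. The number of its edges charged to a surviving vertex is binomial with mean at most $k/t$. Deleting on average at most $\sqrt{k/t}+1$ edges per vertex makes Lemma 3.5 applicable. Hence

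$$H(S_F)\ge L|F|-(2\sqrt\epsilon+2\epsilon+o(1))hn\ge(1-8\sqrt\epsilon-o(1))L|F|.$$

Since $\epsilon$ is arbitrary, the theorem follows. □

*Remark 3.6:* A pattern with $d$ entries in every row and column has entropy $(1+o(1))m\min(dL,2h)$, however the entries are arranged. In particular,

$$H(S)=(1+o(1))\min\big(\tfrac12m^2\log r,\ 2rm\log q\big),$$

even when $r>m$.

## IV. Near-Perfect Matrix Recovery

The cut measures how much of the work of recovery a pattern has already done.

*Theorem 4.1:* Let $q$ be fixed, $r\to\infty$, $r\log r=o(m)$ and $m\le r^{O(1)}$. Suppose that an arbitrary pattern $E$ of entries of $S$ has been observed. The least expected number of further, adaptively chosen entries that allows $\Pr(\hat S\ne S)\to0$ is

$$2km-\rho(E)+o(km).$$

### A. Converse

By Theorem 3.1, $H(S|S_E)=L(2km-\rho(E))+o(hm)$. By Fano's inequality, the further answers must supply all but $o(hm)$ of this entropy.

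Hoeffding's inequality puts every entry within $O(\sqrt{r\log m})$ of $\mu$, except with probability $m^{-5}$. Under (3), each answer then costs at most $(1+o(1))L$ bits, whichever position is queried. The exceptional event contributes $o(1)$ bits in expectation. The lower bound follows. □

### B. Achievability

Call a nonzero $w\in\mathcal Q^r-\mathcal Q^r$ *light* if it has at most $r/L^3$ nonzero coordinates, and *heavy* otherwise.

*Lemma 4.2:* Take $d=\Theta(k)$ independent uniform vectors in $\mathcal Q^r$. W.h.p. no light $w$ is orthogonal to all of them. A given heavy $w$ is orthogonal to all of them with probability at most $2^{-(1-o(1))Ld}$. If $d\ge3k$, then w.h.p. the $d$ inner products determine every vector of $\mathcal Q^r$.

Proof: If $w$ has $a$ nonzero coordinates, the Littlewood–Offord–Erdős inequality gives $\Pr(w\cdot x=0)\le\min(1/2,C/\sqrt a)$. There are $2^{o(k)}$ light vectors and at most $2^{2h}$ heavy ones. Apply the union bound. □

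*Lemma 4.3:* For a sufficiently large integer $C_0=C_0(q)$, a full $C_0r\times C_0r$ block of $S$ w.h.p. determines the vectors of its lines up to a common permutation of the $r$ coordinates.

Proof: Write the block as $U_0V_0$. Both factors have rank $r$ w.h.p., since each column of $U_0$ or row of $V_0$ lies in the span of the earlier ones with probability at most $2^{-(C_0-1)r}$. The block then reveals the column space of $U_0$.

If $z\in\mathbb R^r$ is neither zero nor a standard basis vector, then $\Pr(x\cdot z\in\mathcal Q)\le1-q^{-2}$. For one nonzero coordinate this is immediate. For two or more, varying two corresponding coordinates of $x$ produces more than $q$ values.

Any $z$ with $U_0z\in\mathcal Q^{C_0r}$ is determined by $r$ linearly independent rows and its values on them. The probability that some such $z$ is neither zero nor a standard basis vector is thus at most

$$\binom{C_0r}{r}q^r(1-q^{-2})^{(C_0-1)r}+o(1)=o(1).$$

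So w.h.p. the nonzero vectors of $\mathcal Q^{C_0r}$ in the column space are exactly the columns of $U_0$. These determine $V_0$. □

Put the recovered columns in uniformly random order. This relabels the coordinates of all factor vectors, without changing their law or $S$. We may therefore analyze a decoder that is given the vectors of the block. The block costs $O(r^2)=o(km)$ entries.

Choose its position so that deleting its lines from $E$ leaves a pattern $E'$ with $\rho(E')\ge\rho(E)-o(km)$. By (2), a random position achieves this on average.

Decode the other lines in order. Let $P_v$ be the law of $x_v$ given $S_{E'}$ and the earlier vectors outside the block. The pair $(P_v,x_v)$ is independent of the block. In round $j=1,2,\dots$, bring the number of sampled entries between $v$ and the block to $\lceil(j+1)\epsilon k\rceil$, using the lines of the block in a fixed order. Accept a consistent vector of $P_v$-probability at least $2^{-j\epsilon h}$, if there is one. At $\lceil3k\rceil$ entries, stop and use the unique consistent vector.

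Round $j$ has at most $2^{j\epsilon h}$ candidates. By Lemma 4.2, light errors are excluded for all lines at once w.h.p. A heavy error is accepted in a given round with probability at most $2^{-\epsilon h/2}$. There are $O(m)$ rounds in total, so all lines are correct w.h.p.

As long as no error has occurred, line $v$ uses at most $-L^{-1}\log P_v(x_v)+2\epsilon k+1$ entries. By the chain rule and Theorem 3.1, the expected total is at most

$$\frac{2hm-H(S_{E'})}L+(4\epsilon+o(1))km\le2km-\rho(E)+(4\epsilon+o(1))km.$$

Letting $\epsilon\to0$ slowly proves Theorem 4.1. □

## V. Matrix Reconstruction Under Hamming Distortion

For $\lambda>0$, let $A_\lambda$ be the largest set of lines minimizing $\lambda|A|-e(A)$. It exists because $e$ is supermodular, and it is found by a minimum-cut computation. These are the level sets of Hajek's balanced loads [20]. Let $\mathcal R_\lambda$ be the rectangle of positions whose row and column both lie in $A_\lambda$.

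A disconnected pattern allows the $r$ coordinates to be permuted independently in each component. For this reason, the achievability statements below give the decoder a small amount of help. The converse permits such help too.

*Theorem 5.1:* Fix $q\ge2$ and $\epsilon,\delta\in(0,1)$. Let $r\to\infty$ and $m\ge k$, and let $E$ be any pattern of entries of $S$.

1) Given $S_E$ and any side information of entropy at most $\delta hm$, an estimator is correct, in expectation, on at most $(2\delta/\epsilon+o(1))m^2$ positions outside $E\cup\mathcal R_{(1-\epsilon)k}$.
2) There is a set of at most $\delta m$ lines such that, given their vectors and $S_E$, some estimator errs in expectation on only $o(m^2)$ positions of $\mathcal R_{(1+\epsilon)k}$.
3) If $r\log r=o(m)$, the vectors in 2) can be replaced by at most $\delta km$ further entries, chosen non-adaptively.

### A. Converse

Let $A=A_{(1-\epsilon)k}$. By grouping cyclic diagonals, partition the positions outside $E\cup\mathcal R_{(1-\epsilon)k}$ into at most $(2+o(1))m/(\epsilon k)$ sets $F$, each with at most $\epsilon k$ positions per line.

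For any set $A'$ of lines, supermodularity and the choice of $A$ give

$$e(A')-e(A'\cap A)\le e(A'\cup A)-e(A)\le(1-\epsilon)k|A'\setminus A|.$$

At most $\epsilon k|A'\setminus A|$ positions of $F$ lie inside $A'$. Replacing $A'$ by $A'\cap A$ therefore does not increase the cut for $E\cup F$. Since no position of $F$ lies inside $A$, we get $\rho(E\cup F)=\rho(E)+|F|$.

Let $Z$ consist of $S_E$ and the side information. Since $\rho\le2km$, Theorem 3.1 gives

$$H(S_F|Z)\ge L|F|-(\delta+o(1))hm.$$

On the other hand, applying (4) after revealing the error indicator gives $H(S_e|Z)\le L\Pr(\hat S_e\ne S_e)+O(1)$. The expected number of correct positions in $F$ is therefore at most $(\delta+o(1))km$. Summing over $F$ proves 1). □

### B. Achievability

Let $A=A_{(1+\epsilon)k}$. Since $A$ is a minimizer, every $B\subseteq A$ meets at least $(1+\epsilon)k|B|$ observed entries inside $A$. By Hall's theorem, we can assign to each line of $A$ its own $\lfloor(1+\epsilon)k\rfloor$ such entries.

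Let $\mathcal K_1,\mathcal K_2$ be independent random subsets of $A$, each containing every line independently with probability $p=\min(\epsilon,\delta)/10$. Their union has at most $\delta m$ lines w.h.p. We give the decoder their vectors.

Put $A'=A\setminus\mathcal K_2$, and let $Y$ consist of the observed entries inside $A'$. For a given line, w.h.p. at least $k$ of its assigned entries lead to $A'$, and at least $pk/2$ lead to $\mathcal K_2$. So there is a chargeable set inside $A'$ of expected size $k\,\mathbb E|A'|-o(km)$. Theorem 3.1 gives $\mathbb EH(x_{A'}|Y)=o(hm)$.

Let $\mathcal K=\mathcal K_1\cap A'$. The chain rule gives

$$H(x_{A'}|Y)\ge\sum_{v\in\mathcal K}H(x_v|Y,x_{\mathcal K\setminus v}).$$

Taking expectations and dividing by $p$,

$$\mathbb E\sum_{v\in A'}H(x_v|Y,x_{\mathcal K})=o(hm).$$

By Markov's inequality, for all but $o(m)$ lines in expectation, $x_v$ lies in a list of $2^{o(r)}$ vectors determined by $(Y,x_{\mathcal K})$. This list and $x_v$ are independent of the vectors of $\mathcal K_2$. By Lemma 4.2, the assigned entries leading to $\mathcal K_2$ eliminate all its wrong members w.h.p.

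Thus all but $o(m)$ vectors of $A$ are recovered in expectation. Fixing a suitable outcome of $(\mathcal K_1,\mathcal K_2)$ proves 2).

For 3), apply 2) with $\delta/4$. Sample the block of Lemma 4.3, and $\lceil3k\rceil$ entries between this block and each required line. By Lemma 4.2, these determine all required vectors w.h.p., up to the harmless common relabelling. □

*Corollary 5.2:* Fix $q\ge2$ and $D\in(0,1)$, and let $r\to\infty$ with $r\log r=o(m)$. The least size of a non-adaptive pattern from which $S$ can be estimated with at most $Dm^2$ wrong entries in expectation, without side information, is

$$\big(2\sqrt{1-D}+o(1)\big)km.$$

Proof: For the lower bound we may assume $|E|=O(km)=o(m^2)$. Comparing $A_\lambda$ with the empty set gives $\lambda|A_\lambda|\le|E|$, so $|\mathcal R_\lambda|\le(|E|/(2\lambda))^2$. Apply part 1), letting first $\delta$ and then $\epsilon$ tend to zero.

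For the upper bound, take a square submatrix of side $\lceil(\sqrt{1-D}+\epsilon)m\rceil$ and sample $\lceil2(1+\epsilon)k\rceil$ of its cyclic diagonals. This pattern is regular on the square, so $\mathcal R_{(1+\epsilon)k}$ is the whole square. Apply part 3), and let $\epsilon,\delta\to0$. □

## VI. Conclusion

For uniform integer factors over a fixed alphabet and growing rank, the cut-set bound gives the entropy of every sampling pattern to first order. Under the rank restrictions of Sections IV and V, it also gives the cost of finishing a pattern, the entries that become recoverable, and the optimal number of samples under Hamming distortion.

The proof does not cover the regime of [1] in which the rank is fixed and the alphabet grows, because the subspace count (7) is then no longer negligible. It also leaves open efficient decoding, and the question of which patterns need none of the help allowed in Theorem 5.1.
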